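\documentclass[11pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\toDist}{\xrightarrow{\rm d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\begin{frontmatter}
\title{Limit laws for multilevel Monte Carlo in rough periodic lognormal media}
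\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine when the central limit theorem (CLT) holds for the standard multilevel Monte Carlo estimator of a linear output of the lognormal Darcy equation. The equation is posed on the torus of dimension $d=2$ or $3$ with smooth data, and is discretized by finite volumes with harmonic averages. The log-coefficient is of Mat\'ern type with smoothness $H\in(0,1)$, and the output has nonzero mean. If a sample on mesh $h$ costs $h^{-\gamma}$, the CLT holds if and only if $4H\ge\gamma$. Below this threshold we find the form of all subsequential limits and show that their tails are of lognormal type. The cause is a pathwise renormalization: the discrete output equals the exact output times a deterministic polynomial in $h^{2H}$, up to a root mean square error $\cO(h^\kappa)$ for every $\kappa<\min(2,d/2+H)$. No function of the grid values of the coefficient has order higher than $d/2+H$. Removing the deterministic factor restores the CLT whenever $\gamma<\min(4,d+2H)$, and thus for every $H\in(0,1)$ when $\gamma=d$.
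\end{abstract}
\end{frontmatter}

\section{Introduction}

Confidence statements for the multilevel Monte Carlo (MLMC) method~\cite{heinrich,giles} usually rest on a central limit theorem (CLT). Let $\alpha$, $\beta$ and $\gamma$ denote the rates of the bias, the variance and the cost. Hoel and Krumscheid~\cite{HK} proved that the CLT holds when $\beta>\gamma$, and gave sufficient conditions in most other cases. They had to exclude the regime $\beta=2\alpha<\gamma$, in which a bounded number of samples on the finest level can carry a fixed share of the variance. The standard error estimates for a main application of MLMC, Darcy flow with a rough lognormal permeability, point to exactly this regime.

We settle the question for the periodic version of that application. The CLT fails throughout the excluded regime. The failure is due to a single deterministic factor, which accounts for the discretization error far beyond its leading order.

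\subsection{Main result}

Let $\bT=\bR^d/\bZ^d$ and $e_k(x)=e^{2\pi ik\cdot x}$. We seek the expectation of
\[
X=\int_\bT\psi u\,dx,\qquad\text{where}\quad -\operatorname{div}(e^{g}\nabla u)=f\ \text{ on }\bT,\quad \int_\bT u\,dx=0 .
\]

\begin{assumption}\label{ass}
We have $d\in\{2,3\}$ and $H\in(0,1)$, and the following hold.
\begin{itemize}
\item[(i)] $g=\sum_{k\in\bZ^d}\hat g(k)e_k$ is a real, centered, stationary Gaussian field. All variances $c(k)=\E|\hat g(k)|^2$ are positive, and for some $c_*>0$,
\[
c(k)=c_*|k|^{-d-2H}\bigl(1+\cO(|k|^{-2})\bigr)\quad\text{as }|k|\to\infty.
\]
\item[(ii)] $f,\psi\in C^\infty(\bT)$ are real and have mean zero, and $\E X\ne0$.
\end{itemize}
\end{assumption}

Condition (i) covers the periodized Mat\'ern covariances of smoothness $H$, with any variance and correlation length. The exponential covariance has $H=1/2$. The requirement $\E X\neq0$ holds, for example, when $\psi=f\ne0$.

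We use the cell-centered finite volume scheme with harmonic averages, as in~\cite{CGST}. Let $h=1/N$ with $N=2^n\ge4$, and for functions on the grid $\bT_h=h\bZ^d/\bZ^d$ set
\[
(A_hv)(x)=h^{-2}\sum_{y\sim x}\frac{2}{e^{-g(x)}+e^{-g(y)}}\,\bigl(v(x)-v(y)\bigr),
\]
where $y$ runs over the $2d$ neighbors of $x$. Let $u_h$ be the mean-zero solution of $A_hu_h=f-h^d\sum_{\bT_h}f$, and put $X^h=h^d\sum_{\bT_h}\psi u_h$. The \emph{standard hierarchy} is $X_\ell=X^{h_\ell}$ with $h_\ell=2^{-\ell}h_0$.

\begin{definition}[Variance minimizing MLMC estimator, cf.~\cite{HK}]\label{def}
For a hierarchy $\{X_\ell\}_{\ell\ge0}$, write $\Delta_\ell X=X_\ell-X_{\ell-1}$ with $X_{-1}=0$, and $V_\ell=\Var(\Delta_\ell X)$. One sample of $\Delta_\ell X$ is assigned the cost $C_\ell=2^{\gamma\ell}$, where $\gamma>0$. Given $\alpha,c_\alpha>0$ with $|\E[X-X_\ell]|\le c_\alpha2^{-\alpha\ell}$ and a small $\epsilon>0$, put
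\begin{gather*}
L=\bigl\lceil\alpha^{-1}\log_2(c_\alpha/\epsilon)\bigr\rceil,\qquad S_L=\sum_{\ell=0}^L\sqrt{V_\ell C_\ell},\\
M_\ell=\max\Bigl(1,\bigl\lceil\epsilon^{-2}S_L\sqrt{V_\ell/C_\ell}\,\bigr\rceil\Bigr).
\end{gather*}
With mutually independent samples $\Delta_\ell X^i$, the estimator and its normalization are
\[
\cA_{ML}=\sum_{\ell=0}^L\frac1{M_\ell}\sum_{i=1}^{M_\ell}\Delta_\ell X^i,\qquad
Z_\epsilon=\frac{\cA_{ML}-\E X_L}{\sqrt{\Var(\cA_{ML})}}.
\]
\end{definition}

We always take $h_0$ so small that $V_0>0$. A linear solver of optimal complexity corresponds to $\gamma=d$.

\begin{theorem}[Main result]\label{thm:main}
Let Assumption~\ref{ass} hold, and consider the standard hierarchy. Then $\alpha=2H$ is admissible and $2^{4H\ell}V_\ell$ converges to a positive number. With this $\alpha$, the following hold.
\begin{itemize}
\item[(i)] If $4H\ge\gamma$, then $Z_\epsilon\toDist\cN(0,1)$ as $\epsilon\downarrow0$.
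\item[(ii)] If $4H<\gamma$, every sequence $\epsilon\downarrow0$ has a subsequence along which $Z_\epsilon\toDist Z/\sqrt{\Var Z}$, where
\begin{equation}\label{eq:limit}
Z=-\sum_{j=0}^\infty\frac{4^{Hj}}{m_j}\sum_{i=1}^{m_j}\bigl(X^{j,i}-\E X\bigr).
\end{equation}
Here the $X^{j,i}$ are independent copies of $X$. The $m_j$ are integers with $0\le m_j-\lambda2^{(2H+\gamma/2)j}\le1$, for some $\lambda$ in a fixed compact subset of $(0,\infty)$. Moreover, there are $c,C>0$ such that, for all large $x$,
\begin{equation}\label{eq:tails}
e^{-C\log^2x}\le\liminf_{\epsilon\downarrow0}\bP(|Z_\epsilon|>x)\le\limsup_{\epsilon\downarrow0}\bP(|Z_\epsilon|>x)\le e^{-c\log^2x}.
\end{equation}
In particular, the CLT holds along no subsequence.
\end{itemize}
\end{theorem}

For the exponential covariance in three dimensions, the CLT therefore fails even with an optimal solver. The limit~\eqref{eq:limit} is built from copies of the output itself. The next theorem explains why, and its proof takes up most of the paper. Put
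\[
\kappa_*=\min(2,d/2+H),\qquad J=\max\{r\in\bZ:2Hr<\kappa_*\}\ge1,
\]
and $\zeta(q)=(\sin\pi q_1,\dots,\sin\pi q_d)$ for $q\in\bR^d$.

\begin{theorem}[Pathwise renormalization]\label{thm:ren}
Let Assumption~\ref{ass} hold. There is a polynomial $\rho(z)=1+\rho_1z+\dots+\rho_Jz^J$, depending only on $d$, $H$ and $c_*$, such that
\begin{equation}\label{eq:ren}
\bigl\|X^h-\rho(h^{2H})X\bigr\|_{L^2(\Omega)}=\cO(h^\kappa)\qquad\text{for every }\kappa<\kappa_*.
\end{equation}
Its first coefficient is
\begin{equation}\label{eq:rho1}
\rho_1=\frac{c_*}{d}\int_{\bR^d}\frac{\sum_{i\ne i'}\zeta_i(q)^2\zeta_{i'}(q)^2}{|\zeta(q)|^2}\,\frac{dq}{|q|^{d+2H}}>0 .
\end{equation}
Conversely, there is $c>0$ such that, for small $h$, every measurable function $Y$ of $(g(x))_{x\in\bT_h}$ satisfies $\|X-Y\|_{L^2(\Omega)}\ge ch^{d/2+H}$.
\end{theorem}

The scheme thus has order exactly $2H$, which degenerates as $H\downarrow0$. After division by one deterministic number, its order exceeds $d/2$ for every $H$. If $d=2$ or $H\le1/2$, no method that uses the same values of $g$ has a better exponent.

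\begin{remark}
No smallness of the variance of $g$ is assumed. Periodicity, on the other hand, is used in an essential way. We make no claim for domains with boundary, where boundary layers may contribute further terms to~\eqref{eq:ren}.
\end{remark}

\subsection{Probability of failure}

Let $z_\eta$ satisfy $\bP(|\cN(0,1)|>z_\eta)=\eta$. The normal approximation assigns the failure probability $\eta$ to the interval $\cA_{ML}\pm z_\eta\sqrt{\Var(\cA_{ML})}$ for $\E X_L$. When $4H<\gamma$, however, \eqref{eq:tails} gives
\[
\liminf_{\epsilon\downarrow0}\bP(|Z_\epsilon|>z_\eta)\ge\exp\bigl(-C(\log\log(1/\eta))^2\bigr)
\]
for small $\eta$. The right-hand side decays more slowly than every positive power of $\eta$. The discrepancy is present although all variances are known exactly, and it does not disappear as the tolerance decreases.

\subsection{The renormalized MLMC estimator}

When $4H<\gamma$, the mass-shifted estimator of~\cite{HK} recovers the CLT by taking more samples on the fine levels. Its cost is of order $\epsilon^{-\gamma/(2H)}$, up to logarithms. Theorem~\ref{thm:ren} lets us remove the cause of the failure instead, without knowing the coefficients $\rho_r$. Define weights $w_i$ and a new hierarchy by
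\begin{equation}\label{eq:extra}
\sum_{i=0}^Jw_iz^i=\prod_{r=1}^J\frac{z-4^{-Hr}}{1-4^{-Hr}},\qquad \widetilde X_\ell=\sum_{i=0}^Jw_iX_{\ell+i},
\end{equation}
where all terms of $\widetilde X_\ell$ use the same realization of $g$. This multiplies the cost of a sample by a constant.

\begin{theorem}[CLT for renormalized MLMC]\label{thm:clt}
Let Assumption~\ref{ass} hold and let $\gamma<2\kappa_*$, which includes $\gamma=d$. Let $\widetilde\cA_{ML}$ be the estimator of Definition~\ref{def} for $\{\widetilde X_\ell\}$, with any $\alpha\in(\gamma/2,\kappa_*)$. Its mean square error is $\cO(\epsilon^2)$, its cost is $\cO(\epsilon^{-2})$, and
\[
\frac{\widetilde\cA_{ML}-\E X}{\sqrt{\Var(\widetilde\cA_{ML})}}\toDist\cN(0,1)\quad\text{as }\epsilon\downarrow0 .
\]
\end{theorem}

\subsection{Literature review}

Earlier CLTs for MLMC include~\cite{BAK,collier,GLP}. The question treated here comes from~\cite[Remark~1.1]{HK}. That remark points out that, in the excluded regime, the CLT can require the level differences themselves to be asymptotically Gaussian.

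For lognormal diffusion, the finite element analysis of~\cite{CST,TSGU} gives orders below $2H$ for functionals. Control variates~\cite{NT} and smoothed sampling~\cite{IT} have been proposed to reduce the cost for rough fields. Two works are closest to Theorem~\ref{thm:ren}. Hall et al.~\cite{hall} observed that the pathwise Galerkin error has the same order as its mean, and based error estimators on an assumed scaling of that error. Romeu and Noetinger~\cite{RN} used perturbation theory to study the bias that internodal averaging causes in the effective permeability. Richardson extrapolation has been used in MLMC to reduce the bias~\cite{giles,LP}. In~\eqref{eq:extra} it also improves the variance rate.

Several ideas in the proof are borrowed. Expansions in the Helmholtz projection are classical in homogenization, and the regularity of their irreducible part is the subject of~\cite{bourgain}. The induction over scales in Lemma~\ref{lem:flow} follows Polchinski's proof of perturbative renormalizability~\cite{polchinski,KKS}. For quantitative homogenization of lognormal coefficients see~\cite{CGQ}, and for a renormalization argument in a log-correlated environment see~\cite{ABK}.

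\section{Theory}

We replace $g$ by $\sigma g$ and compare the Taylor coefficients in $\sigma$ of the exact problem with those of the renormalized discrete problem. These series need not converge at $\sigma=1$. In Section~\ref{sec:sum} we therefore pass to a transformed problem that is analytic in a large disk.

Throughout, Assumption~\ref{ass} holds, $s=d-1$ and $\kappa\in(2HJ,\kappa_*)$. Thus
\begin{equation}\label{eq:kappa}
\kappa<2,\qquad\kappa<s+2H,\qquad2\kappa<d+2H,\qquad\kappa<2H(J+1).
\end{equation}
Constants in $\lesssim$ never depend on $h$ or on the scale index $j$. We fix a smooth, radial, radially nonincreasing function $\chi$ on $\bR^d$ with $\chi(q)=1$ for $|q|\le1/2$ and $\chi(q)=0$ for $|q|\ge1$. By the theorems of Kolmogorov and Fernique, $\|g\|_{C^{H/2}}$ has Gaussian tails. The energy estimate gives
\begin{equation}\label{eq:apriori}
|X|+|X^h|\lesssim e^{\|g\|_\infty}.
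\end{equation}

\subsection{Diagram expansion}

Primes mark objects of the discrete problem, and $\delta$ denotes the primed object minus the unprimed one. Let $\mathbf n_i$ be the coordinate vectors and define, on all of $\bT$,
\[
a=e^{\sigma g}I,\qquad a'(x)=\rho(\sigma^2h^{2H})\diag_i\frac{2}{e^{-\sigma g(x-h\mathbf n_i/2)}+e^{-\sigma g(x+h\mathbf n_i/2)}} .
\]
The coefficients $\rho_1,\dots,\rho_J$ will be chosen in Lemma~\ref{lem:flow}. We set $\rho_0=1$, and $\rho_r=0$ for $r>J$. With $(\nabla'v)_i(x)=h^{-1}(v(x+h\mathbf n_i/2)-v(x-h\mathbf n_i/2))$, put
\[
A=\nabla^*a\nabla,\qquad A'=\nabla'^*a'\nabla'.
\]
The operator $A'$ acts on grid functions by restriction, and there it equals $\rho(h^{2H})A_h$ at $\sigma=1$. We write $A^+$ and $A'^+$ for the inverses on mean-zero functions on $\bT$ and $\bT_h$, respectively, extended by zero on constants. The orthogonal projections onto the ranges of $\nabla$ and $\nabla'$ have the symbols
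\[
\Pi(q)=qq^{\mathsf T}/|q|^2,\quad\Pi(0)=0,\qquad\Pi'(q)=\Pi(\zeta(hq)).
\]

For a trigonometric polynomial $g$ we expand
\[
a-I=\sum_{(m,r)\ne(0,0)}\sigma^{m+2r}\sum_{k=(k_1,\dots,k_m)}U_{m,r}(k)\,\hat g(k_1)\cdots\hat g(k_m)\,e_{\Sigma k},
\]
where $m,r\ge0$ and $\Sigma k=k_1+\dots+k_m$. We expand $a'-I$ in the same way. The kernels are
\[
U_{m,r}=\mathbf 1_{\{r=0\}}I/m!,\qquad U'_{m,r}(k)=\rho_rh^{2Hr}B_m(hk).
\]
Here $B_m$ is a trigonometric polynomial, symmetric in its $m$ arguments, with values in the diagonal matrices. Since the harmonic mean is homogeneous and symmetric, $B_m(0)=I/m!$ and $B_m(Ok)=OB_m(k)O^{\mathsf T}$ for every signed permutation matrix $O$.

A \emph{diagram} consists of a row of $v\ge1$ vertices and $l\ge0$ lines. Vertex $i$ has a type $(m_i,r_i)\ne(0,0)$ and carries $m_i$ ordered legs. The \emph{lines} are disjoint pairs of legs, and the remaining $m$ legs are \emph{external}. The type of the diagram is $(m,r)$ with $r=l+\sum r_i$. There are finitely many diagrams of each type, because $\sum(m_i+2r_i)=m+2r$. A diagram is \emph{irreducible} if each of the $v-1$ gaps between consecutive vertices is crossed by a line.

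Assign the frequencies $k_1,\dots,k_m$ to the external legs, in order, and $q_b,-q_b$ to the first and second leg of line $b$. Let $p_0=p$, and let $p_i$ be $p$ plus the sum of the frequencies at the first $i$ vertices. Given kernels $\Gamma=(\Gamma_{m,r}(p;k))$ and a finite symmetric measure $\nu$, the value of the diagram is
\begin{equation}\label{eq:value}
(-1)^{v-1}\int\Gamma_{m_v,r_v}(p_{v-1};\cdot)\,\Pi(p_{v-1})\cdots\Pi(p_1)\,\Gamma_{m_1,r_1}(p_0;\cdot)\prod_{b=1}^l\nu(dq_b),
\end{equation}
where each kernel is evaluated at the frequencies of its legs. Let $\cT[\Gamma,\nu]_{m,r}(p;k)$ be the sum of the values of all diagrams of type $(m,r)$. Let $\cI[\Gamma,\nu]_{m,r}(p;k)$ be the sum over the irreducible ones. For primed kernels we use $\Pi'$ in place of $\Pi$. Then
\begin{equation}\label{eq:semigroup}
\cT[\Gamma,\nu_1+\nu_2]=\cT[\cI[\Gamma,\nu_1],\nu_2],\qquad\cI[\Gamma,\nu_1+\nu_2]=\cI[\cI[\Gamma,\nu_1],\nu_2].
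\end{equation}
To see this, label each line by $\nu_1$ or $\nu_2$, and cut at every gap that no $\nu_1$-line crosses. The pieces are irreducible $\nu_1$-diagrams, and they form the vertices of a $\nu_2$-diagram. This correspondence is a bijection that preserves types, values and irreducibility.

From now on $\nu$ denotes the spectral measure of $g$, and $\bar\nu$ its scale invariant counterpart:
\[
\nu(\{k\})=c(k)\quad(k\in\bZ^d),\qquad\bar\nu(dq)=c_*|q|^{-d-2H}dq.
\]
Recall that $h=2^{-n}$, and define
\begin{align*}
\Gamma^j&=\cI[U,(1-\chi(2^{-j}\cdot))\nu],&&0\le j\le n,\\
\bar\Gamma^j&=\cI[U,(1-\chi(2^{-j}\cdot))\bar\nu],&&-\infty<j\le n,
\end{align*}
together with $\Gamma^{n+1}=\bar\Gamma^{n+1}=U$. The primed kernels are defined likewise.

\begin{lemma}\label{lem:ward}
The functions $\bar\Gamma^j_{m,r}$ are even in $(p,k)$. For $r\ge1$, the matrix $\bar\Gamma^j_{0,r}(0)$ is a multiple of $I$, and $\bar\Gamma^j_{m,r}(0;0)=\bar\Gamma^j_{0,r}(0)/m!$. The same holds for $\bar\Gamma'^j$.
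\end{lemma}

\begin{proof}
The argument is the same with and without primes, and the case $j=n+1$ is immediate. All factors in~\eqref{eq:value} are covariant under signed permutations $O$, and the measure is invariant. Hence $\bar\Gamma^j_{m,r}(Op;Ok)=O\bar\Gamma^j_{m,r}(p;k)O^{\mathsf T}$, which gives the first two claims.

Let $\nu_0$ be a finitely supported symmetric measure on $\bR^d$. In this proof only, let $g$ be a real Gaussian trigonometric polynomial with spectral measure $\nu_0$. Consider the formal power series of matrix fields $Y=\sum_{v\ge0}(-\Pi(a-I))^vI$. Since $\Pi^2=\Pi$ and $\Pi$ annihilates constants, $Y$ is the unique formal solution of
\[
\Pi Y=Y-I,\qquad\Pi(aY)=0 .
\]
Adding a constant $z$ to $g$ multiplies $a$ by $e^{\sigma z}$. It therefore leaves $Y$ unchanged, and multiplies the zero-frequency coefficient of $aY=Y+(a-I)Y$ by $e^{\sigma z}$. Taking expectations with Wick's formula, we obtain
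\[
I+\sum_{m,r}\sigma^{m+2r}z^m\,\cT[U,\nu_0]_{m,r}(0;0)=e^{\sigma z}\Bigl(I+\sum_{r\ge1}\sigma^{2r}\,\cT[U,\nu_0]_{0,r}(0)\Bigr).
\]
At $(p,k)=0$ every reducible diagram contains the factor $\Pi(0)=0$, so $\cT$ may be replaced by $\cI$.

The identity extends to every finite symmetric measure. Indeed, take for $\nu_0$ its symmetrized empirical measures, scaled to the same mass. The integrands in~\eqref{eq:value} are bounded and measurable, so the law of large numbers for $V$-statistics applies. Comparing coefficients proves the last claim.
\end{proof}

\subsection{Comparison of the two expansions}

We measure a kernel $\Gamma$ together with its barred version by
\[
\|\Gamma\|_{j,R}=\sum_{w=0}^s2^{jw}\sup|\nabla^w\bar\Gamma|+2^{js}\sup|\Gamma-\bar\Gamma| .
\]
The suprema are over $|p|,|k_i|\le R2^j$. The last one, which we call the \emph{lattice term}, is restricted to frequencies in $\bZ^d$. It is omitted when only the barred kernel is defined.

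\begin{lemma}\label{lem:flow}
There are $\rho_1,\dots,\rho_J$, depending only on $d,H,c_*$ and with $\rho_1$ given by~\eqref{eq:rho1}, such that the following holds. For every type $(m,r)$ and every $R\ge1$, uniformly in $j\le n$,
\begin{align}
\|\Gamma^j_{m,r}\|_{j,R}+\|\Gamma'^j_{m,r}\|_{j,R}&\lesssim2^{-2Hrj},\label{eq:size}\\
\|\delta\Gamma^j_{m,r}\|_{j,R}&\lesssim2^{-2Hrj}(2^jh)^\kappa.\label{eq:diff}
\end{align}
\end{lemma}

\begin{proof}
We use induction on $r$, simultaneously for all $m$ and $R$. For $r=0$ there are no lines, so the kernels are $I/m!$ and $B_m(hk)$. Both estimates hold because $B_m$ is smooth and even, $B_m(0)=I/m!$ and $\kappa<2$.

Let $r\ge1$. Put $\chi_j=\chi(2^{-j}\cdot)-\chi(2^{1-j}\cdot)$ for $j\le n$, and $\chi_{n+1}=1-\chi(2^{-n}\cdot)$. By~\eqref{eq:semigroup}, $\Gamma^{j-1}=\cI[\Gamma^j,\chi_j\nu]$. Thus the increment
\[
G^j=\Gamma^{j-1}_{m,r}-\Gamma^j_{m,r}
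\]
is a finite sum over irreducible diagrams with $l\ge1$ lines, all of whose vertices have $r_i<r$. The same holds with bars and primes. In particular, the increments do not depend on $\rho_r$. We first show that, for $j\le n+1$,
\begin{equation}\label{eq:incr}
\|G^j\|_{j,R}+\|G'^j\|_{j,R}\lesssim2^{-2Hrj},\qquad\|\delta G^j\|_{j,R}\lesssim2^{-2Hrj}(2^jh)^\kappa .
\end{equation}

{\bf Step 1: derivatives of the increments.}
Write $\varrho(q)=\dist(q,N\bZ^d)$ and $\omega_j(q)=(2^j+|q|)^{-d-2H}$. Since $|\zeta(hq)|$ is comparable to $h\varrho(q)$, and $\varrho(q)\le|q|$, we have
\begin{equation}\label{eq:pi}
|\nabla^w\Pi(q)|+|\nabla^w\Pi'(q)|\lesssim\varrho(q)^{-w},\qquad 0\le w\le s.
\end{equation}
Let $F(p,k,q)$ be the integrand of one diagram of $\bar G^j$ or $\bar G'^j$, including the densities of $\chi_j\bar\nu$. For $j\le n$, all frequencies on its support are $\cO(2^j)$, so the induction hypothesis applies with a larger $R$. For $j=n+1$, the kernels $U$ and $U'$ satisfy the same derivative bounds at all frequencies. Leibniz' rule gives, for derivatives in all variables,
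\begin{equation}\label{eq:F}
|\nabla^wF|\lesssim2^{-2H(r-l)j}\prod_{b=1}^l\omega_j(q_b)\,\Bigl(2^{-jw}+\sum_{i=1}^{v-1}\varrho(p_i)^{-w}\Bigr),\qquad 0\le w\le s .
\end{equation}
As $w<d$ and $2^j\le2N$, the mean of $\varrho^{-w}$ over any cube of side $2^j$ is $\cO(2^{-jw})$. Summing over such cubes yields
\begin{equation}\label{eq:avg}
\sup_{y\in\bR^d}\int\omega_j(q)\,\varrho(q+y)^{-w}\,dq\lesssim2^{-j(2H+w)} .
\end{equation}
By irreducibility, each $p_i$ with $1\le i<v$ contains some $q_b$ with coefficient one. Integrating this variable first, we find that the right-hand side of~\eqref{eq:F} has integral $\cO(2^{-j(2Hr+w)})$.

To justify differentiation under the integral, multiply each projection by a smooth cutoff that removes the $\tau$-neighborhood of $N\bZ^d$. The bounds~\eqref{eq:pi} persist uniformly in $\tau$. Since $s<d$, the integrals and their derivatives up to order $s$ converge uniformly as $\tau\downarrow0$. So the barred increments are $C^s$, and their derivatives obey the first estimate in~\eqref{eq:incr}.

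{\bf Step 2: the lattice term of the increments.}
Let $j\ge1$. In the sum defining an unbarred diagram, replace each kernel by its barred version and each $c(q_b)$ by $c_*|q_b|^{-d-2H}$, one factor at a time. By the induction hypothesis, Assumption~\ref{ass}(i) and $s\le2$, each replacement changes the sum by $\cO(2^{-j(2Hr+s)})$.

It remains to compare $\sum_{q\in\bZ^{dl}}F$ with $\int F\,dq$. Consider the unit cube centered at a lattice point. We claim that the error of the midpoint rule on it is bounded by a constant times the integral, over the cube, of the right-hand side of~\eqref{eq:F} with $w=s$. If every $\varrho(p_i)$ exceeds a large constant at the center, this follows from Taylor's formula, because $s\le2$ and linear terms integrate to zero. Otherwise some $\varrho(p_i)^{-s}\gtrsim1$ on the cube, and the bound on $|F|$ suffices. By~\eqref{eq:avg}, the errors sum to $\cO(2^{-j(2Hr+s)})$. This proves the first estimate in~\eqref{eq:incr}.

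{\bf Step 3: differences of increments.}
For $j=n+1$ the second estimate in~\eqref{eq:incr} follows from the first. For $j\le n$ and $|q|\lesssim2^j$ we have
\begin{equation}\label{eq:dpi}
|\nabla^w\delta\Pi(q)|\lesssim(2^jh)^2\varrho(q)^{-w},\qquad 0\le w\le s .
\end{equation}
If $|hq|\le1/2$, this follows from the Taylor expansion of the sine and the homogeneity of $\Pi$. If $|hq|>1/2$, then $2^jh\gtrsim1$ and it follows from~\eqref{eq:pi}.

Now write the difference of a primed and an unprimed diagram as a telescoping sum. Each term contains exactly one factor $\delta\Pi$ or $\delta\Gamma^j_{m_i,r_i}$. By~\eqref{eq:dpi} and the induction hypothesis, this factor satisfies all bounds used in Steps 1 and 2 with an additional factor $(2^jh)^\kappa$. Repeating those steps completes the proof of~\eqref{eq:incr}.

{\bf Step 4: the choice of $\rho_r$.}
By Lemma~\ref{lem:ward}, $\delta\bar\Gamma^j_{m,r}(0;0)=D^jI/m!$ for a number $D^j$ that does not depend on $m$. We have $D^{n+1}=\rho_rh^{2Hr}$ and, by~\eqref{eq:incr},
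\[
|D^{j-1}-D^j|\lesssim h^\kappa2^{j(\kappa-2Hr)} .
\]
If $r>J$, then $\rho_r=0$ and $\kappa<2Hr$, and we sum the increments from $n+1$ down to $j+1$. If $r\le J$, then $\kappa>2Hr$, and we define
\[
\rho_r=-h^{-2Hr}\sum_{j=-\infty}^{n+1}(D^{j-1}-D^j).
\]
Rescaling all frequencies by $h$ shows that $h^{-2Hr}(D^{j-1}-D^j)$ depends on $j$ and $n$ only through $j-n$. Thus $\rho_r$ does not depend on $h$, and it does not involve $\kappa$. With this choice $D^j\to0$ as $j\to-\infty$, and we sum the increments from $-\infty$ up to $j$. In both cases,
\begin{equation}\label{eq:D}
|D^j|\lesssim2^{-2Hrj}(2^jh)^\kappa .
\end{equation}

{\bf Step 5: summation over scales.}
We have $\Gamma^j_{m,r}=U_{m,r}+\sum_{i=j+1}^{n+1}G^i$ and $\|G^i\|_{j,R}\le\|G^i\|_{i,R}$, and likewise with primes. Hence~\eqref{eq:incr} gives~\eqref{eq:size}. By the same decomposition, the suprema of $|\nabla^s\delta\bar\Gamma^j_{m,r}|$ and of $|\delta\Gamma^j_{m,r}-\delta\bar\Gamma^j_{m,r}|$ are at most a constant times
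\[
h^{2Hr+s}+\sum_{i=j+1}^{n+1}2^{-i(2Hr+s)}(2^ih)^\kappa\lesssim2^{-j(2Hr+s)}(2^jh)^\kappa ,
\]
where we used $\kappa<s+2H$. The value of $\delta\bar\Gamma^j_{m,r}$ at the origin is controlled by~\eqref{eq:D}, and its gradient there vanishes by evenness. Taylor's formula now gives~\eqref{eq:diff} and closes the induction.

Finally, we compute $\rho_1$, rescaling to $h=1$. We have $B_1(q)=\diag(\cos\pi q_i)$ and $B_2(q,-q)=\diag(\frac12-\zeta_i^2)$, where $\zeta=\zeta(q)$. The diagrams of type $(0,1)$ with one line contribute to $D^jI$ the integrand
\[
B_2(q,-q)-B_1(-q)\Pi'(q)B_1(q)-\tfrac12I+\Pi(q).
\]
Its trace is $-|\zeta|^2+\sum_i\zeta_i^4/|\zeta|^2$. This is $\bar\nu$-integrable since $0<H<1$, and $\lim_{j\to-\infty}D^j=0$ gives~\eqref{eq:rho1}.
\end{proof}

Below, $[\,\cdot\,]_t$ denotes the coefficient of $\sigma^t$. Inner products of grid functions carry the weight $h^d$.

\begin{lemma}\label{lem:coef}
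For every $t\ge0$, uniformly in $1\le R\le N/4$ and in $p,\tilde p\in\bZ^d$ with $|p|,|\tilde p|\le R$,
\[
\bigl\|[\langle e_{\tilde p},A'^+e_p\rangle-\langle e_{\tilde p},A^+e_p\rangle]_t\bigr\|_{L^2(\Omega)}\lesssim(hR)^\kappa .
\]
\end{lemma}

\begin{proof}
Both terms vanish if $p=0$ or $\tilde p=0$, so assume otherwise. Let $\Phi$ and $\Phi'$ be the symbols of $\nabla$ and $\nabla'$ divided by their squared norms. Then $e_p=\nabla'^*(\Phi'(p)e_p)$, and the formal solution of $A'v=e_p$ is determined by
\[
\nabla'v=\sum_{i\ge0}(-\Pi'(a'-I))^i\,\Phi'(p)e_p .
\]
Restriction to the grid identifies frequencies modulo $N$. Put $T=\cT[U,\nu]$ and $T'=\cT[U',\nu]$, and denote by $\hat g^{\diamond}(k)$ the Wick product of $\hat g(k_1),\dots,\hat g(k_m)$. Wick's theorem~\cite[Ch.~3]{janson} gives
\begin{multline}\label{eq:chaos}
\langle e_{\tilde p},A'^+e_p\rangle=\mathbf 1_{\{p=\tilde p\}}|\Phi'(p)|^2\\
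-\sum_{m,r}\sigma^{m+2r}\sum_{k:\ p+\Sigma k\in\tilde p+N\bZ^d}\Phi'(p+\Sigma k)^*\,T'_{m,r}(p;k)\,\Phi'(p)\,\hat g^{\diamond}(k).
\end{multline}
The same formula holds without primes, with the constraint $p+\Sigma k=\tilde p$. The kernels $T_{m,r}$ and $T'_{m,r}$ are bounded uniformly in $h$, because $\nu$ is finite. Moreover, for any bounded $F$,
\begin{equation}\label{eq:iso}
\E\Bigl|\sum_kF(k)\,\hat g^{\diamond}(k)\Bigr|^2\le m!\sum_k|F(k)|^2\prod_{i=1}^mc(k_i).
\end{equation}
Formula~\eqref{eq:chaos} is first obtained for smooth Fourier truncations of $g$. It passes to the limit, coefficient by coefficient, by~\eqref{eq:iso} and dominated convergence.

All the factors $\Phi$ and $\Phi'$ that occur are $\cO(1)$. The convolution powers of $c$ satisfy $c^{*m}(k)\lesssim(1+|k|)^{-d-2H}$. Since $|\tilde p-p|\le N/2$, the terms of~\eqref{eq:chaos} with $p+\Sigma k\ne\tilde p$ therefore have total norm $\cO(h^{d/2+H})$ for each $(m,r)$. In the remaining terms we may replace $\Phi'$ by $\Phi$, at the price $\cO(h^2R)$. Both errors are $\cO((hR)^\kappa)$.

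It remains to estimate $\delta T_{m,r}$. We claim that
\[
|\delta T_{m,r}(p;k)|\lesssim(h\Lambda)^\kappa,\qquad\Lambda=\max(R,|k_1|,\dots,|k_m|).
\]
This is clear if $\Lambda>N$. Otherwise choose $0\le j\le n$ with $\Lambda\le2^j<2\Lambda$. By~\eqref{eq:semigroup}, $T=\cT[\Gamma^j,\chi(2^{-j}\cdot)\nu]$, and likewise with primes. All frequencies in these diagrams are $\cO(2^j)$, and the line measure has bounded mass. The claim follows by telescoping from Lemma~\ref{lem:flow} and~\eqref{eq:dpi}.

Finally, use $\Lambda^{2\kappa}\le R^{2\kappa}+\sum_i|k_i|^{2\kappa}$, and eliminate $k_i$ from the $i$-th term by the constraint. This gives
\[
\sum_{\Sigma k=\tilde p-p}\Lambda^{2\kappa}\prod_ic(k_i)\lesssim R^{2\kappa}+\sup_{q\in\bZ^d}|q|^{2\kappa}c(q)\lesssim R^{2\kappa},
\]
by~\eqref{eq:kappa}. An application of~\eqref{eq:iso} finishes the proof.
\end{proof}

\subsection{Pathwise renormalization}\label{sec:sum}

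The low frequencies of $g$ are not small, and they can prevent convergence of the series at $\sigma=1$. We remove them by a Liouville transformation and add a mass term on the low frequencies.

\begin{proof}[Proof of Theorem~\ref{thm:ren}]
Fix a small $\theta>0$ and put $\mu=h^{-2\theta}$. Let $P$ be the orthogonal projection onto $\operatorname{span}\{e_k:|k|\le\mu\}$. For small $h$ this space embeds isometrically in the grid functions, and we denote the grid projection by $P$ as well. Define
\[
g_0=\sum_k\chi(h^\theta k)\hat g(k)e_k,\qquad Q=e^{\sigma g_0/2}.
\]
Write $\cO(h^\infty)$ for a quantity that is $\cO(h^t)$ for every $t$. The complement of the event $\Omega_h=\{\|g\|_{C^{H/2}}\le(\log N)^{3/4}\}$ has probability $\cO(h^\infty)$. By~\eqref{eq:apriori}, it contributes $\cO(h^\infty)$ to~\eqref{eq:ren}. We work on $\Omega_h$, where
\begin{equation}\label{eq:good}
\begin{gathered}
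\|g_0\|_\infty\lesssim(\log N)^{3/4},\qquad\|\nabla g_0\|_\infty\lesssim h^{-\theta}\log N,\\
\|g-g_0\|_\infty\lesssim h^{\theta H/2}\log N .
\end{gathered}
\end{equation}

{\bf Step 1: analyticity.}
On the torus and on the grid, respectively, put
\[
\mathcal B=Q^{-1}AQ^{-1}+\mu^2P,\qquad\mathcal B'=Q^{-1}A'Q^{-1}+\mu^2P .
\]
The bilinear form of $Q^{-1}AQ^{-1}$ is
\[
\int_\bT e^{\sigma(g-g_0)}\bigl(\nabla v_1-\tfrac\sigma2v_1\nabla g_0\bigr)\cdot\bigl(\nabla v_2-\tfrac\sigma2v_2\nabla g_0\bigr)\,dx .
\]
That of $Q^{-1}A'Q^{-1}$ is the sum over grid edges $\{x,y\}$ of
\[
h^{d-2}\rho(\sigma^2h^{2H})\,\frac{e^{\sigma[(g-g_0)(x)+(g-g_0)(y)]/2}}{\cosh(\sigma(g(y)-g(x))/2)}\prod_{i=1}^2\bigl(e^{-\tau}v_i(y)-e^{\tau}v_i(x)\bigr),
\]
where $\tau=\sigma(g_0(y)-g_0(x))/4$.

Let $\sigma$ be complex with $|\sigma|\le h^{-\theta H/4}$. On $\Omega_h$, the factor $\rho$, the hyperbolic cosine and the exponentials of $g-g_0$ are all $1+o(1)$, uniformly. Also $|\sigma\nabla g_0|=o(\mu)$ and $|\tau|=o(h\mu)$. Since $\mathcal B(0)=-\Delta+\mu^2P\ge\mu^2$, it follows that
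\[
\bigl\|\mathcal B(0)^{-1/2}(\mathcal B(\sigma)-\mathcal B(0))\mathcal B(0)^{-1/2}\bigr\|=o(1),
\]
and the same holds for $\mathcal B'$. Hence $\mathcal B^{-1}$ and $\mathcal B'^{-1}$ are analytic in this disk, with $L^2$ operator norms $\cO(\mu^{-2})$. Put $W=P\mathcal B^{-1}P$ and $W'=P\mathcal B'^{-1}P$, regarded as operators on the range of $P$. Cauchy's estimate gives, uniformly in $t$,
\begin{equation}\label{eq:cauchy}
\|[W]_t\|+\|[W']_t\|\lesssim\mu^{-2}h^{t\theta H/4}.
\end{equation}
With the fixed integer $K=\lceil8/(\theta H)\rceil$, we conclude that
\begin{equation}\label{eq:trunc}
\|W(1)-W'(1)\|\le\sum_{t=0}^K\|[W-W']_t\|+\cO(h^2).
\end{equation}

{\bf Step 2: Taylor coefficients.}
Identify the grid functions with the span of the $e_k$ with $k\in[-N/2,N/2)^d$. Extend the grid operator $A'$ by $-\Delta$ on the orthogonal complement of this span. For small $h$, the coefficients of $QP$ up to order $K$ have their range in the frequencies $|k|\le\mu+Kh^{-\theta}\le2\mu$. They therefore agree on the grid and on the torus, and so do their adjoints, the coefficients of $PQ$.

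Define the formal series $\cM=\mu^2QPQ$, $\cR=(A+\cM)^{-1}$ and $\cR'=(A'+\cM)^{-1}$. Modulo $\sigma^{K+1}$ we have $W=PQ\cR QP$ and $W'=PQ\cR'QP$. Both $A$ and $A'$ annihilate constants and map into mean-zero functions, so $A'-A=A(A^+-A'^+)A'$. Consequently,
\[
\cR-\cR'=\cR(A'-A)\cR'=(I-\cR\cM)(A^+-A'^+)(I-\cM\cR').
\]
Multiplying by $PQ$ on the left and by $QP$ on the right gives, modulo $\sigma^{K+1}$,
\[
W-W'=(I-\mu^2W)\,PQ(A^+-A'^+)QP\,(I-\mu^2W').
\]
The outer factors have bounded coefficients by~\eqref{eq:cauchy}. The coefficients of $Q$ up to order $K$ are $\cO((\log N)^K)$. Only the $\cO(\mu^{2d})$ matrix elements of $A^+-A'^+$ with $|p|,|\tilde p|\le2\mu$ enter. Lemma~\ref{lem:coef} and~\eqref{eq:trunc} thus yield
\begin{equation}\label{eq:W}
\bigl\|\mathbf 1_{\Omega_h}\|W(1)-W'(1)\|\bigr\|_{L^2(\Omega)}\lesssim\mu^{2d+3}h^\kappa .
\end{equation}

{\bf Step 3: removal of the mass term.}
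Let $\sigma=1$, and compute $\tilde f=PQ^{-1}f$ and $\tilde\psi=PQ^{-1}\psi$ on the torus. By~\eqref{eq:good} and Bernstein's inequality, $\|Q^{-1}f\|_{C^t}\le h^{-\theta t-o(1)}$ for every fixed $t$. As $\mu=h^{-2\theta}$, we get $\|Q^{-1}f-\tilde f\|_\infty=\cO(h^\infty)$, and likewise for $\psi$. The grid mean of $\psi$ is also $\cO(h^\infty)$. Put
\[
v=QA^+f,\qquad v'=QA'^+\psi,\qquad y=\tilde f+\mu^2Pv,\qquad y'=\tilde\psi+\mu^2Pv',
\]
where $v'$ is a grid function. The energy estimate gives $\|v\|+\|v'\|\le h^{-o(1)}$, and so $\|y\|+\|y'\|\le\mu^2h^{-o(1)}$. We have $\mathcal Bv=y+\cO(h^\infty)$ and $\mathcal B'v'=y'+\cO(h^\infty)$. Hence $Pv=Wy+\cO(h^\infty)$ and $Pv'=W'y'+\cO(h^\infty)$. As $A'^+$ and $W'$ are symmetric, we obtain, up to errors $\cO(h^\infty)$,
\begin{align*}
X-\frac{X^h}{\rho(h^{2H})}&=\langle\tilde\psi,Pv\rangle-\langle Pv',\tilde f\rangle\\
&=\langle y',Pv\rangle-\langle Pv',y\rangle=\langle y',(W-W')y\rangle .
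\end{align*}
By~\eqref{eq:W}, the left-hand side of~\eqref{eq:ren} is $\cO(\mu^{2d+8}h^\kappa)$. Since $\theta$ may be arbitrarily small and $\kappa$ arbitrarily close to $\kappa_*$, this proves~\eqref{eq:ren}.

{\bf Step 4: the lower bound.}
Let $k=N\mathbf n_1$ and
\[
\xi=\frac{\hat g(0)}{c(0)}-\frac{\hat g(k)+\hat g(-k)}{2c(k)} .
\]
Then $\|\xi\|_{L^2(\Omega)}\lesssim h^{-d/2-H}$, and $\E[\xi g(x)]=1-\cos(2\pi Nx_1)$ vanishes on the grid. Thus $\xi$ is independent of $Y$, which we may assume to be square integrable. Let $z$ solve $-\operatorname{div}(e^g\nabla z)=\psi$. Gaussian integration by parts and the Riemann--Lebesgue lemma give
\[
\E[\xi(X-Y)]=-\int_\bT\bigl(1-\cos(2\pi Nx_1)\bigr)\,\E[e^g\nabla u\cdot\nabla z]\,dx=-\E X+o(1).
\]
Since $\E X\ne0$, the Cauchy--Schwarz inequality proves the lower bound.
\end{proof}

\subsection{Limit laws for the MLMC estimators}

We use the following part of~\cite[Theorem~1.1]{HK}. In the setting of Definition~\ref{def}, suppose that $V_0>0$, $V_\ell=\cO(2^{-\beta\ell})$ and $\min(\beta,\gamma)\le2\alpha$. Then $Z_\epsilon\toDist\cN(0,1)$ if $\beta>\gamma$. The same holds if $\beta=\gamma$ and the variables $\mathbf 1_{\{V_\ell>0\}}|\Delta_\ell X-\E\Delta_\ell X|^2/V_\ell$ are uniformly integrable.

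\begin{proof}[Proof of Theorem~\ref{thm:main}]
We can write $X=e^{-\hat g(0)}X^\circ$, where $X^\circ$ is independent of $\hat g(0)$ and is not almost surely zero. Hence $\Var X>0$ and, for large $x$,
\begin{equation}\label{eq:Xtail}
\bP(|X|>x)\ge e^{-C\log^2x}.
\end{equation}
Since $2H<\kappa_*$, Theorem~\ref{thm:ren} shows that $\alpha=2H$ is admissible and that
\begin{equation}\label{eq:conv}
2^{2H\ell}\Delta_\ell X\to-bX\quad\text{in }L^2(\Omega),\qquad b=\rho_1(4^H-1)h_0^{2H}>0 .
\end{equation}
With $\beta=4H=2\alpha$, it follows that $2^{\beta\ell}V_\ell\to b^2\Var X$ and that the squared standardized differences are uniformly integrable. Part (i) now follows from the result just quoted.

Let $\beta<\gamma$. Then $\epsilon$ is comparable to $2^{-\beta L/2}$, and $S_L$ to $2^{(\gamma-\beta)L/2}$. Put $x_\ell=\epsilon^{-2}S_L\sqrt{V_\ell/C_\ell}$. The number $x_L$ stays in a compact subset of $(0,\infty)$, and $x_{L-j}/x_L\to2^{(\beta+\gamma)j/2}$ for each fixed $j$. A diagonal argument gives a subsequence along which $x_L\to\lambda$ and $M_{L-j}\to m_j$ for every $j$, with $m_j$ as stated.

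The coarse levels satisfy, uniformly in $\epsilon$,
\[
\epsilon^{-2}\sum_{\ell\le L-j}\frac{V_\ell}{M_\ell}\le\frac{S_{L-j}}{S_L}\lesssim2^{-(\gamma-\beta)j/2}.
\]
The remaining $j$ levels contain boundedly many samples, and~\eqref{eq:conv} applies to each of them. Let first $\epsilon\downarrow0$ and then $j\to\infty$. We find that $b^{-1}2^{2HL}(\cA_{ML}-\E X_L)$ converges in distribution to the variable $Z$ of~\eqref{eq:limit}, and that its variance converges to $\Var Z$.

By the portmanteau theorem, it suffices to prove the tail bounds in~\eqref{eq:tails} for these limits $\hat Z=Z/\sqrt{\Var Z}$, with uniform constants. Write $\hat Z=-a_0(X^{0,1}-\E X)+Z^\circ$. The constant $a_0$ is bounded below uniformly, and $Z^\circ$ is independent of $X^{0,1}$, with $\bP(|Z^\circ|\le2)\ge3/4$. So~\eqref{eq:Xtail} gives the lower bound.

For the upper bound, \eqref{eq:apriori} gives $\|X\|_{L^p(\Omega)}\le e^{Cp}$ for $p\ge2$. The Marcinkiewicz--Zygmund and Minkowski inequalities then give $\|\hat Z\|_{L^p(\Omega)}\lesssim\sqrt p\,e^{Cp}$. Markov's inequality, with $p$ a small multiple of $\log x$, completes the proof.
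\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
The polynomial in~\eqref{eq:extra} equals $1$ at $z=1$ and vanishes at $z=4^{-Hr}$ for $1\le r\le J$. Therefore $\sum_iw_i\rho(h_{\ell+i}^{2H})=1$. For $\kappa\in(\alpha,\kappa_*)$, Theorem~\ref{thm:ren} gives
\[
\|\widetilde X_\ell-X\|_{L^2(\Omega)}\lesssim2^{-\kappa\ell}.
\]
The variance rate is thus $\beta=2\kappa>\gamma$, and $\gamma<2\alpha$. By the result quoted from~\cite{HK}, the CLT holds with the centering $\E\widetilde X_L$.

Since $S_L$ is bounded, $\epsilon^2\lesssim V_0/M_0\le\Var(\widetilde\cA_{ML})\le\epsilon^2$. The bias is $\cO(2^{-\kappa L})=o(\epsilon)$. Hence the centering may be replaced by $\E X$, and the mean square error is $\cO(\epsilon^2)$. Finally,
\[
\sum_{\ell=0}^LM_\ell C_\ell\le\epsilon^{-2}S_L^2+\sum_{\ell=0}^LC_\ell\lesssim\epsilon^{-2}+\epsilon^{-\gamma/\alpha}\lesssim\epsilon^{-2}.\qedhere
\]
\end{proof}

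\end{document}
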